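# Sharp Bounds on the Value of Threat Information in Emission Control with Monotone, Initially Unexposed Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emission control for networked sensor platforms can be posed as a partially observed multi-armed bandit. Its optimal solution needs a threat evaluator, Bayesian filters, Gittins indices and a network. We determine the most that this apparatus can gain over a timetable fixed before the mission. We assume that each platform's exposure is a stochastically monotone Markov chain started at its lowest level, and that rewards are nonnegative and nonincreasing in exposure. Then a greedy timetable is within a factor $1+\sqrt{\pi}/2\approx1.886$ of the discounted reward of a manager who knows the entire future, under any dependence between platforms. For a fixed horizon the factor is 2. No causal policy has a better guarantee against such a manager. For independent platforms and causal managers, the sharp discounted factor is a constant $\kappa<3/2$ defined by a differential equation (numerically, $\kappa\approx1.484$). Each of these constants is approached by platforms with two exposure levels.

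## I. INTRODUCTION

A platform that operates a radar gathers information and also gives itself away. Krishnamurthy [12] modelled the resulting emission control (EMCON) problem as follows. One platform radiates in each time slot. Its emission level impact (ELI), which measures what the enemy has registered about it, then takes one step of a Markov chain, while the ELIs of the other platforms stay frozen. A threat evaluator reports noisy information on these steps. The optimal sensor manager filters the reports and selects the platform with the largest Gittins index [8].

This solution is costly. The evaluator in [12] draws on satellites, aircraft and picket sensors. The indices for the two-level examples there took hours to compute, and each handover requires a broadcast. A timetable agreed in advance needs none of these things. We therefore ask: *how much of the reward of EMCON can be due to threat information?*

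For general bandits the answer is nearly all of it. The ELI, however, has two natural properties. A more exposed platform tends to remain more exposed, and a mission can begin with nothing yet registered. Under these properties, with nonnegative rewards that do not increase with the ELI, we obtain the following results.

1) Section IV compares the greedy timetable of Section III with a *clairvoyant* manager, who knows all future ELI values. The sharp ratio is $1+\mathbf E\sqrt T/\sqrt{\mathbf ET}$ for any mission length $T$ that is no more variable than an exponential one. This gives $1+\sqrt\pi/2$ under discounting and 2 for a fixed horizon. The Gittins policy with perfect observations has the same worst-case ratio as the timetable. When platforms may be dependent, ordinary feedback can already gain this full factor over the timetable.

2) Section V treats independent platforms and causal managers, the setting of [12]. The sharp discounted ratio drops to $\kappa<3/2$. Thus the timetable earns more than two thirds of the Gittins optimum, for every threat evaluator and discount factor. If the ELI never decreases, the same bound holds against clairvoyance.

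3) Section VI evaluates the timetable on the numerical examples of [12].

*Earlier work.* The closest result we know is the adaptivity gap $e/(e-1)$ of Asadpour and Nazerzadeh [1] for monotone submodular functions of independent variables. In our setting it covers a fixed horizon and independent two-level platforms whose exposure is permanent. Chan and Farias [5] obtain a factor 2 for a myopic feedback policy in stochastic depletion problems. Our results allow any number of levels, recovery from exposure and, in Section IV, dependence. They use no feedback and give the exact discounted constants.

Comparisons with a clairvoyant go back to the prophet inequality of Krengel and Sucheston [11] for independent rewards. For reward lookahead in general decision processes, the ratios depend on the size of the model [14]. The constant-factor bandit policies of [4, 9] restrict switching but still observe the arms. Monotonicity is used in [13] to order the Gittins indices of hidden Markov bandits. In [10], playing one arm forever is shown to be optimal up to an instance-dependent additive constant, for a class of undiscounted bandits with unobserved states.

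## II. MULTI-PLATFORM EMCON MODEL

The main notation is as follows.

- $s_n^{(p)}$ is the ELI of platform $p\in\{1,\dots,P\}$ after it has radiated $n$ times.
- $A^{(p)}=(a^{(p)}_{ij})$ is its transition matrix on the levels $\{1,\dots,\mathcal N_p\}$.
- $R(i,p)$ is the reward for radiating platform $p$ at level $i$.
- $X_n^{(p)}=R(s_n^{(p)},p)$, and $m_p(n)=\mathbf EX_n^{(p)}$.
- $\xi$ is an independent exponential variable with mean 1.

### A. Platforms

We use the standard bandit to which [12, sec. III] reduces the EMCON problem, in which only the radiating platform earns a reward. All our ratios refer to this reward, not to the costs before the reduction. Each sequence $s^{(p)}$ is a Markov chain with respect to its own past. Different sequences may be dependent unless stated otherwise. We assume, for every $p$:

**(A1)** $R(1,p)\ge R(2,p)\ge\dots\ge R(\mathcal N_p,p)\ge0$.

**(A2)** $\sum_{j\ge l}a^{(p)}_{ij}$ is nondecreasing in $i$, for every $l$.

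**(A3)** $s_0^{(p)}=1$.

Assumption (A2) holds, for example, when the ELI accumulates independent, identically distributed increments and is clipped to $\{1,\dots,\mathcal N_p\}$ at each step. The increments may be negative, as when countermeasures succeed.

By (A2), $A^{(p)}$ maps nonincreasing vectors to nonincreasing vectors. Hence the expected reward $h$ steps ahead is largest from level 1, and

$$\mathbf E\big[X^{(p)}_{n+h}\mid s^{(p)}_0,\dots,s^{(p)}_n\big]\le m_p(h),\qquad n,h\ge0.\tag{1}$$

Taking expectations shows that $m_p$ is nonincreasing.

### B. Sensor Managers

We distinguish three nested classes of policies.

1) A *timetable* is a deterministic sequence of platforms.

2) A *causal* policy may use past decisions, all past and current ELI values, and randomization independent of the ELI chains. This includes every policy driven by a threat evaluator of [12], whose reports are functions of the ELI values reached so far and of independent noise.

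3) A *clairvoyant* policy may also use all future values of all the chains.

### C. Mission Length and Reward

Let slot $k$ occupy the interval $[k,k+1)$, with its reward accruing uniformly. Let $\tau_p(t)$ be the time that $p$ spends radiating during $[0,t]$, so that $\sum_p\tau_p(t)=t$. Put

$$Z_p(h)=\int_0^hX^{(p)}_{\lfloor u\rfloor}\,du,\qquad F_p(h)=\mathbf EZ_p(h).$$

The expected reward of a policy $\mu$ by time $t$ is

$$G_\mu(t)=\sum_p\mathbf EZ_p(\tau_p(t)).$$

For an independent mission length $T>0$, its value is $J_\mu=\mathbf EG_\mu(T)$.

If $T$ is exponential with rate $\alpha=-\ln\beta$, slot $k$ has weight $\beta^k(1-\beta)/\alpha$. Then $J_\mu$ is the $\beta$-discounted reward of [12], multiplied by a constant that does not depend on the policy.

## III. THE GREEDY TIMETABLE

**ALGORITHM 1** *EMCON without observations*

1. Set $n_p=0$ for all $p$.
2. In each slot, radiate a platform $p$ that maximizes $m_p(n_p)$, breaking ties by the smallest $p$. Then increase $n_p$ by one.

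Each slot costs $O(\mathcal N_p^2+\log P)$ operations, all of which can be done off-line. Let $F(t)$ be the expected reward of this timetable by time $t$, let $f$ be the right derivative of $F$, and let $J_0=\mathbf EF(T)$.

Since every $m_p$ is nonincreasing, so is $f$, and $F$ is concave. Suppose the timetable has given platform $p$ time $h_p$ by time $H$. Then

$$m_p(\lfloor u\rfloor)\ge f(H)\ \text{ for }u<h_p,\qquad m_p(\lfloor u\rfloor)\le f(H)\ \text{ for }u\ge h_p.\tag{2}$$

So $h_p$ maximizes $F_p(h)-f(H)h$ over $h\ge0$. Summing over $p$ gives

$$F(H)=\max\Big\{\sum_pF_p(h_p):\ h_p\ge0,\ \sum_ph_p=H\Big\}.\tag{3}$$

Thus Algorithm 1 is the best timetable for every mission length.

**REMARK** Neither (A2) nor (A3) can be dropped from the theorems below.

Without (A3), take $A^{(p)}=I$ and rewards $(1,0)$, and start each platform at level 1 independently with probability $1/P$. A timetable earns $1/P$ per slot, whereas a causal policy can earn at least $1-1/e$.

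Without (A2), take rewards $(1,1,0)$ and make levels 2 and 3 absorbing. Let level 1 lead to level 2 with probability $1/P$ and to level 3 otherwise. The same gap appears as $\beta\to1$.

## IV. THE VALUE OF FORESIGHT

### A. A Bound at Arbitrary Random Times

Under a clairvoyant policy, $\tau_p(t)$ need not be a stopping time. The following maximal inequality removes this difficulty. Its hypothesis plays the role of the bounded potential in the Garsia–Neveu inequalities [7], and its test function is modelled on the Azéma–Yor martingales [3].

**LEMMA 1** *Assume (A1)–(A3). For every $h>0$ and every bounded random variable $\tau\ge0$,*

$$\mathbf EZ_p(\tau)\le\Big(1+\frac{\mathbf E\tau}{h}\Big)\,\mathbf EF_p(h\xi).$$

**PROOF** We omit $p$ where possible and write $X(t)=X_{\lfloor t\rfloor}$. Put

$$c=\mathbf EF_p(h\xi)=\int_0^\infty e^{-u/h}m(\lfloor u\rfloor)\,du.$$

If $c=0$, all rewards vanish, so assume $c>0$. Define

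$$U(t)=\mathbf E\Big[\int_0^\infty e^{-u/h}X(t+u)\,du\ \Big|\ s_0,\dots,s_{\lfloor t\rfloor}\Big].$$

Since $\lfloor t+u\rfloor-\lfloor t\rfloor\ge\lfloor u\rfloor$, inequality (1) gives $0\le U\le c$. Also $U(0)=c$. Inside each slot we have $U'=U/h-X$. At integer times, the left limit satisfies

$$U((n+1)-)=\mathbf E[U(n+1)\mid s_0,\dots,s_n].\tag{4}$$

Now set

$$Y(t)=Z(t)-\frac{ct}{h},\qquad S(t)=\max_{0\le u\le t}Y(u),\qquad \Psi=S+Ue^{-(S-Y)/c}.$$

Inside a slot, $Y$ is linear. Except at one point at most, either $S'=0$, or else $S=Y$ and $S'=X-c/h$. In both cases $S'\le X$ and $S'=S'e^{-(S-Y)/c}$. Therefore

$$\begin{aligned}\Psi'&=e^{-(S-Y)/c}\Big[S'+\frac Uh-X-\frac Uc\Big(S'-X+\frac ch\Big)\Big]\\&=e^{-(S-Y)/c}\Big(1-\frac Uc\Big)(S'-X)\le0.\end{aligned}$$

The processes $S$ and $Y$ are continuous, and their values at time $n+1$ are functions of $s_0,\dots,s_n$. Hence (4) yields

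$$\mathbf E\Psi(n+1)=\mathbf E\Psi((n+1)-)\le\mathbf E\Psi(n).$$

It follows that $\mathbf ES(n)\le\mathbf E\Psi(n)\le\Psi(0)=c$ for all $n$. Choose an integer $n$ that bounds $\tau$. Then $Z(\tau)\le S(n)+c\tau/h$, and taking expectations proves the lemma. ∎

### B. The Sharp Ratio

We consider mission lengths with finite mean $\bar T$ such that

$$\mathbf E\phi(T)\ge\mathbf E\phi(\bar T\xi)\quad\text{for all nondecreasing concave }\phi:[0,\infty)\to\mathbb R.\tag{5}$$

Constant and exponential lengths satisfy (5), as do all lengths with increasing failure rate [16]. Put

$$\sigma=\mathbf E\sqrt{T/\bar T}.$$

Then $\sigma=\sqrt\pi/2$ under discounting and $\sigma=1$ for a fixed horizon.

**THEOREM 1** *Let $T$ satisfy (5).*

1) *Under (A1)–(A3), with any dependence between platforms, every clairvoyant policy satisfies*
$$J_\mu\le(1+\sigma)J_0.$$

*For every $\epsilon>0$, each of the following occurs in some system of identically distributed two-level platforms satisfying (A1)–(A3), with mission length a constant multiple of $T$.*

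2) *The platforms are independent, and some clairvoyant policy earns at least $1+\sigma-\epsilon$ times the value of every causal policy.*

3) *The platforms are dependent, and some causal policy earns at least $(1+\sigma-\epsilon)J_0$.*

**REMARK** Statement 1 with constant $T$ gives $G_\mu(t)\le2F(t)$ for all $t$. So the factor 2 holds for every mission length, whether or not it satisfies (5). Statement 2 says that even a perfect threat evaluator cannot improve on the timetable's worst-case guarantee against clairvoyance.

**PROOF OF STATEMENT 1** Fix $t,H>0$, and put $t_p=\mathbf E\tau_p(t)$, so that $\sum_pt_p=t$. Platforms with $t_p=0$ earn nothing. Apply Lemma 1 to each of the others with $h=Ht_p/t$, and then use (3):

$$G_\mu(t)\le\Big(1+\frac tH\Big)\mathbf E\sum_pF_p\Big(\frac{\xi Ht_p}{t}\Big)\le\Big(1+\frac tH\Big)\Phi(H),\tag{6}$$

where $\Phi(H)=\mathbf EF(H\xi)$. The function $\Phi$ is concave.

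Let $V=\sqrt{T/\bar T}$, and use (6) with $t=T$ and $H=\bar TV$. This gives

$$J_\mu\le\mathbf E\big[(1+V)\,\Phi(\bar TV)\big].$$

Since $\mathbf EV^2=1$, both $\mathbf E(1+V)$ and $\mathbf E[(1+V)V]$ equal $1+\sigma$. So $V$ has mean 1 under the probability measure with density $(1+V)/(1+\sigma)$. Jensen's inequality under that measure, followed by (5), gives

$$J_\mu\le(1+\sigma)\Phi(\bar T)\le(1+\sigma)\,\mathbf EF(T).\qquad∎$$

**PROOF OF STATEMENTS 2 AND 3** Normalize $\bar T=1$. For $n\ge2$, take $P$ platforms with

$$R=(1,0),\qquad a_{11}=e^{-1/n},\qquad a_{22}=e^{-1/n^2},$$

and mission length $Pn^2T$. Assumption (A2) holds because $a_{12}\le1/2\le a_{22}$. Each platform alternates between short unexposed spells and long exposed ones.

*Step 1: Causal policies on independent platforms.* A radiating platform at level 1 moves up with conditional probability $a_{12}$, and one at level 2 moves down with conditional probability $a_{21}$. The total number of upward moves is at most $P$ plus the number of downward moves. Taking expectations over the first $\lceil t\rceil$ slots gives

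$$a_{12}\,G_\mu(t)\le P+a_{21}(t+1).$$

Hence, uniformly over causal policies,

$$J_\mu\le(2+o(1))\,nP\qquad\text{as }n\to\infty.\tag{7}$$

The value $J_0$ depends only on the marginal laws, so it obeys (7) under any dependence.

*Step 2: One platform seen in advance.* Let $\ell_0,\ell_1,\dots$ and $d_1,d_2,\dots$ be independent unit exponentials. The successive spells at levels $1,2,1,2,\dots$ can be realized with lengths

$$\lceil n\ell_0\rceil,\quad\lceil n^2d_1\rceil,\quad\lceil n\ell_1\rceil,\quad\lceil n^2d_2\rceil,\ \dots$$

For $\lambda>1$, let

$$M(\lambda)=\max_{k\ge0}\sum_{i=1}^k(\ell_i-\lambda d_i).\tag{8}$$

This maximum has the law of the stationary waiting time in an M/M/1 queue with service rate 1 and load $1/\lambda$. Thus $\mathbf EM(\lambda)=1/(\lambda-1)$ [2].

Let $\rho$ be the almost surely unique maximizer, and put $\Gamma=\sum_{i=1}^\rho d_i$. For every $\lambda'>1$,

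$$M(\lambda')\ge M(\lambda)+(\lambda-\lambda')\Gamma.$$

Taking expectations and letting $\lambda'\to\lambda$ from each side gives $\mathbf E\Gamma=(\lambda-1)^{-2}$. For $\lambda=1+t^{-1/2}$ we obtain

$$\mathbf E\sum_{i=1}^\rho d_i=t,\qquad \mathbf E\sum_{i=0}^\rho\ell_i=1+\mathbf EM(\lambda)+\lambda t=(1+\sqrt t)^2.\tag{9}$$

Fix a grid $0=t_0<t_1<\dots<t_I$ and an integer $D$. Set $\rho_0=0$. For $j\ge1$, let $\rho_j$ maximize the sum in (8) over $0\le k\le D$, with $\lambda=1+t_j^{-1/2}$. Since $\lambda$ decreases with $j$, we have $\rho_0\le\rho_1\le\dots\le\rho_I$. As $D\to\infty$, each $\rho_j$ with $j\ge1$ increases to the unrestricted maximizer. By (9) and monotone convergence,

$$\mathbf E\sum_{i=1}^{\rho_j}d_i\to t_j,\qquad\mathbf E\sum_{i=0}^{\rho_j}\ell_i\to(1+\sqrt{t_j})^2.\tag{10}$$

This also holds for $j=0$.

*Step 3: A clairvoyant policy.* Take the platforms independent. In round $j=0,\dots,I$, advance each platform in turn to the end of its level-1 spell numbered $\rho_j$, where $\rho_j$ is computed from that platform's own path. After round $I$, act arbitrarily.

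Consider the end of round $j$, and let $n\to\infty$. The elapsed time divided by $Pn^2$ tends to the average over platforms of $\sum_{i=1}^{\rho_j}d_i$. The collected reward divided by $nP$ tends to the average of $\sum_{i=0}^{\rho_j}\ell_i$. As $P\to\infty$, these averages converge almost surely to the expectations in (10).

The policy earns at least the reward of the rounds completed before the mission ends. Fatou's lemma therefore gives

$$\liminf_{D\to\infty}\,\liminf_{P\to\infty}\,\liminf_{n\to\infty}\frac{J_\mu}{nP}\ \ge\ \mathbf E\max_{j:\,t_j<T}(1+\sqrt{t_j})^2.\tag{11}$$

As the grid is refined and extended, the right side tends to $\mathbf E(1+\sqrt T)^2=2+2\sigma$. Comparison with (7) proves statement 2.

*Step 4: Replacing foresight by scouts.* Let $P=K^2$, and form $K$ groups of $K$ platforms. Members of a group share one ELI path, and different groups are independent.

A causal policy first runs one scout from each group to the end of its level-1 spell numbered $D$. It divides the observed spell lengths by $n$ or $n^2$ and computes the $\rho_j$ from these values, taking the smallest maximizer in case of ties. Almost surely, the results agree with the exact $\rho_j$ for all large $n$. The policy then performs the rounds of Step 3 on the other $K(K-1)$ platforms.

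As $n\to\infty$, the scouting time divided by $Pn^2$ tends to $K^{-2}$ times a sum of $KD$ unit exponentials. This vanishes as $K\to\infty$. Each average in Step 3 is replaced by $1-1/K$ times an average over $K$ independent groups, and so has the same limit. Thus (11) holds for this causal policy, with $K\to\infty$ in place of $P\to\infty$. Since $J_0$ obeys (7), statement 3 follows. ∎

## V. THE VALUE OF FEEDBACK

The constructions above use recovery from exposure together with advance knowledge of it. Removing either one lowers the ratio. We first define the resulting constant.

**LEMMA 2** *The equation*

$$v'(t)=v(t)-\frac{t}{t+v(t)}\tag{12}$$

*has exactly one bounded positive solution on $[0,\infty)$. It satisfies $v\le1$ and $v(0)<1/2$.*

**PROOF** For an integer $N>1$, solve (12) backward from $v(N)=1/2$. The right side is positive at $v=1$, and it is negative at $v=1/2$ when $t\ge1$. So the solution stays in $[1/2,1]$ on $[1,N]$. Since $v'\le v$, it stays in $[1/(2e),1]$ on $[0,1]$. These solutions have $|v'|\le1$, so a subsequence converges locally uniformly, as $N\to\infty$, to a solution with values in $[1/(2e),1]$.

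The right side of (12) has derivative at least 1 in $v$. Distinct positive solutions therefore separate at least exponentially, which proves uniqueness.

Finally, put $z=(1+4t)^{1/4}$ and $\bar v=z/2$. Then

$$\bar v-\bar v'=\frac{2t}{z^3}\ \ge\ \frac{4t}{z^4+2z-1}=\frac t{t+\bar v},$$

because $z^4-2z^3+2z-1=(z-1)^3(z+1)\ge0$. If $v(0)\ge1/2$, comparison would give $v\ge\bar v$. This is impossible because $\bar v$ is unbounded. ∎

Define $\kappa=1+v(0)$, so that $\kappa<3/2$. Backward numerical integration gives $\kappa\approx1.484$. The proofs do not use this decimal value.

**THEOREM 2** *Assume (A1)–(A3) and one of the following conditions.*

a) *The platforms are independent and $\mu$ is causal.*

b) *No ELI ever decreases. The platforms may be dependent and $\mu$ may be clairvoyant.*

*Then for every discount factor $\beta\in(0,1)$,*

$$J_\mu\le\kappa J_0.$$

*No smaller constant is valid for all $P$ and $\beta$, even for causal policies on independent two-level platforms with level 2 absorbing.*

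**REMARK** The proof starts from an inequality of the form used by Nemhauser, Wolsey and Fisher [15] for greedy submodular maximization. It then compares the two policies at different times, as is done for min-sum set cover in [6]. Equation (12) gives the best matching of those times.

**PROOF** *Step 1: Comparison at two times.* We show that

$$G_\mu(t)\le F(H)+t f(H)\qquad\text{for all }t,H\ge0.\tag{13}$$

Fix $p$ and $h\ge0$, and put $b=m_p(\lfloor h\rfloor)$. Call a bounded time $\tau\ge0$ *admissible* if each event $\{\tau>u\}$ is determined by $s_0^{(p)},\dots,s^{(p)}_{\lfloor u\rfloor}$ and by variables independent of that chain. Since rewards are nonnegative,

$$Z_p(\tau)\le Z_p(\tau+h)=Z_p(h)+\int_0^\infty\mathbf 1\{\tau>u\}\,X^{(p)}_{\lfloor u+h\rfloor}\,du.$$

For admissible $\tau$, inequality (1) then gives

$$\mathbf E[Z_p(\tau)-b\tau]\le F_p(h).\tag{14}$$

In case a), $\tau_p(t)$ is admissible. Indeed, whether $\tau_p(t)>u$ depends only on when activation number $\lfloor u\rfloor+1$ of platform $p$ begins. That is decided before $s^{(p)}_{\lfloor u\rfloor+1}$ is seen.

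In case b), the sequence $X^{(p)}$ is nonincreasing. So $Z_p(u)-bu$ is maximized over $[0,t]$ at the admissible time

$$\min\big(t,\ \inf\{n:X_n^{(p)}\le b\}\big).$$

In both cases, therefore, (14) holds for $\tau=\tau_p(t)$. Take $h=h_p$ as in (2), so that $b\le f(H)$, and sum over $p$. This proves (13).

*Step 2: Discounting.* Inequality (13) keeps its form when time is rescaled, so we may take $T$ exponential with mean 1. Put

$$w(t)=t+v(t),\qquad H(t)=\int_0^t\frac{u}{w(u)}\,du.$$

Since $w\le t+1$, the function $H$ increases from 0 to $\infty$. Equation (12) reads $w'=(1+w)(1-H')$, and so $1+w=\kappa e^{t-H}$. Using $t=wH'$, we get

$$e^{-t}(H'+t)=\kappa\,e^{-H}H'.\tag{15}$$

Insert $H(t)$ in (13), integrate by parts, and apply (15):

$$\begin{aligned}J_\mu&\le\int_0^\infty e^{-t}\big[F(H(t))+tf(H(t))\big]\,dt\\&=\int_0^\infty e^{-t}\big(H'(t)+t\big)f(H(t))\,dt\\&=\kappa\int_0^\infty e^{-H}f(H)\,dH=\kappa J_0.\end{aligned}$$

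*Step 3: Sharpness.* Let

$$\eta(t)=\exp\Big(-\int_0^t\frac{du}{w(u)}\Big).$$

This function decreases from 1 to 0, and

$$\int_0^t\ln\frac{\eta(u)}{\eta(t)}\,du=H(t).\tag{16}$$

Take $P=n^2$ independent platforms with

$$R(1,p)=\eta(p/n),\quad R(2,p)=0,\quad a_{11}=e^{-1/n},\quad a_{22}=1,\quad\beta=e^{-1/n^2}.$$

Normalize values by giving slot $k$ the weight $(1-\beta)\beta^k$.

Consider the causal policy that uses the platforms in order, each until it is exposed. If $L$ is the length of one such spell and $\varphi=\mathbf E\beta^L$, then

$$1-\varphi=\frac{1-\beta}{1-a_{11}\beta}\sim\frac1n.$$

The value of this policy is

$$\sum_{p=1}^{n^2}\eta(p/n)\,\varphi^{p-1}(1-\varphi)\ \longrightarrow\ \int_0^\infty\eta(t)e^{-t}\,dt.\tag{17}$$

The timetable collects the numbers $\eta(p/n)e^{-h/n}$, for $1\le p\le n^2$ and $h=0,1,\dots$, in decreasing order. If $N(x)$ of them exceed $x$, its value is $\int_0^1(1-\beta^{N(x)})\,dx$. For fixed $t$ and large $n$, (16) gives

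$$N(\eta(t))=\sum_{1\le p<nt}\Big\lceil n\ln\frac{\eta(p/n)}{\eta(t)}\Big\rceil=n^2H(t)+o(n^2).$$

By bounded convergence, integration by parts and (15), the value of the timetable tends to

$$\int_0^\infty(1-e^{-H})(-\eta')\,dt=\int_0^\infty\eta\,e^{-H}H'\,dt=\frac1\kappa\int_0^\infty\eta\,e^{-t}(H'+t)\,dt.$$

Finally, $(t\eta e^{-t})'=\eta e^{-t}(1-H'-t)$ integrates to zero over $[0,\infty)$. So the last integral equals the limit in (17), and the ratio of the two values tends to $\kappa$. ∎

**REMARK** Multiplying (13) by $e^{H/t}/t$ and integrating over $0\le H\le t$ gives $F(t)\ge(1-1/e)G_\mu(t)$. This extends the fixed-horizon constant of [1] to all systems covered by Theorem 2.

## VI. NUMERICAL EXAMPLES

We use the two platform types of [12, sec. VI], with $\beta=0.9$ and the rewards shifted by 28.8 as prescribed there:

$$A^{(\mathtt{Track})}=\begin{bmatrix}0.6&0.4\\0.5&0.5\end{bmatrix},\qquad R(\mathtt{Track})=(39.6,\ 13.05),$$

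$$A^{(\mathtt{Radar})}=\begin{bmatrix}0.7&0.3\\0.6&0.4\end{bmatrix},\qquad R(\mathtt{Radar})=(40.05,\ 0).$$

Both types satisfy (A1) and (A2). We start every platform at level 1 and multiply discounted rewards by $1-\beta$. The mean rewards are

$$m_{\mathtt{Track}}(h)=27.8+11.8\,(0.1)^h,\qquad m_{\mathtt{Radar}}(h)=26.7+13.35\,(0.1)^h.$$

1) *One independent platform of each type.* Algorithm 1 selects Radar, Track, Track, Radar, and then Track forever. Its value is 30.21.

With perfect observations, the Gittins indices in reward per slot are:

| Platform | Level 1 | Level 2 |
|---|---|---|
| Radar | 40.05 | 23.77 |
| Track | 39.60 | 26.18 |

The optimal causal policy therefore uses Radar until it is exposed and Track thereafter. Its value is 32.06. No threat evaluator can gain more than 6.2% over the timetable.

2) *Twenty Track and three Radar platforms.* This is the fleet mentioned in [12]. The timetable first uses each platform once and then each Track platform again. Afterwards it earns at least 27.8 per slot, so its value exceeds 38.76. No policy can exceed the largest reward, 40.05. Even clairvoyance therefore gains less than 3.4%.

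## VII. CONCLUSION

For stochastically monotone platforms that start unexposed, with nonnegative rewards nonincreasing in exposure, threat information is worth at most a constant factor. Under discounting, the sharp factor is $\kappa<3/2$ for causal management of independent platforms. It is $1+\sqrt\pi/2$ when dependence or foresight is allowed. One greedy timetable achieves both guarantees. It requires no observations, no communication and no knowledge of the discount factor.

These constants are worst cases over all fleet sizes and discount factors. We have not determined the best constants for a given $P$ or a given $\beta$.

## REFERENCES

[1] Asadpour, A., and Nazerzadeh, H. Maximizing stochastic monotone submodular functions. *Management Science*, **62** (2016), 2374–2391.

[2] Asmussen, S. *Applied Probability and Queues* (2nd ed.). New York: Springer, 2003.

[3] Azéma, J., and Yor, M. Une solution simple au problème de Skorokhod. In *Séminaire de Probabilités XIII*, Springer, 1979, 90–115.

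[4] Bowers, R., Lindgren, E., and Waggoner, B. Combinatorial Markov search. arXiv:2502.08976, 2025.

[5] Chan, C. W., and Farias, V. F. Stochastic depletion problems: Effective myopic policies for a class of dynamic optimization problems. *Mathematics of Operations Research*, **34** (2009), 333–350.

[6] Feige, U., Lovász, L., and Tetali, P. Approximating min sum set cover. *Algorithmica*, **40** (2004), 219–234.

[7] Garsia, A. M. *Martingale Inequalities: Seminar Notes on Recent Progress.* Reading, MA: Benjamin, 1973.

[8] Gittins, J. C. *Multi-armed Bandit Allocation Indices.* New York: Wiley, 1989.

[9] Guha, S., and Munagala, K. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.

[10] Hira, T., Boone, V., Ayesta, U., and Verloop, I. M. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.

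[11] Krengel, U., and Sucheston, L. Semiamarts and finite values. *Bulletin of the American Mathematical Society*, **83** (1977), 745–747.

[12] Krishnamurthy, V. Emission management for low probability intercept sensors in network centric warfare. *IEEE Transactions on Aerospace and Electronic Systems*, **41**, 1 (2005).

[13] Krishnamurthy, V., and Wahlberg, B. Partially observed Markov decision process multiarmed bandits—structural results. *Mathematics of Operations Research*, **34** (2009), 287–302.

[14] Merlis, N., Baudry, D., and Perchet, V. The value of reward lookahead in reinforcement learning. arXiv:2403.11637, 2024.

[15] Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, **14** (1978), 265–294.

[16] Shaked, M., and Shanthikumar, J. G. *Stochastic Orders.* New York: Springer, 2007.
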